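\documentclass{llncs}
\usepackage{amsmath,amssymb,times}
\newcommand{\guar}{\mathit{guar}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\EF}{\mathit{EF}}
\newcommand{\TR}{\mathit{TR}}
\newcommand{\MPA}{\mathit{MPA}}
\newcommand{\E}{\mathbb{E}}

\title{The Prices of Truthfulness and Envy-Freeness\\ for Homogeneous Welfare Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study random assignment without money for $n$ agents and any number of objects, some of which may be left unallocated. For every monotone, homogeneous, symmetric and concave function of the normalized utilities, we determine the best worst-case approximation ratio of truthful-in-expectation mechanisms up to a factor $O(\log n/\log\log n)$, and that of envy-free mechanisms up to an absolute constant. Both are given by the same explicit quantity. A single truthful mechanism, which does not depend on the welfare function, attains all these bounds. It stays within $O(\log n/\log\log n)$ of the best envy-free ratio even without symmetry and concavity, and over this larger class of functions the factor is optimal. For the $p$-mean with fixed $p\le1$, the best truthful and envy-free ratios are both $\Theta(n^{-p/(1+p)})$ if $p\ge0$ and $\Theta(n^{-|p|/(1+3|p|)})$ if $p<0$. The bounds hold both for additive and for arbitrary monotone valuations.
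\end{abstract}

\section{Introduction}

We ask how much welfare must be given up for truthfulness or for envy-freeness in the \emph{assignment problem}, in which $n$ agents with cardinal valuations receive indivisible objects by lottery and no money changes hands. As is usual in \emph{approximate mechanism design without money}~\cite{PT}, we judge a mechanism by the worst ratio between its welfare and the optimal welfare. Each agent's utility is measured as a fraction of her value for the set of all objects.

This question has mostly been studied one objective at a time, and separately for the two constraints. The answers nevertheless resemble each other. For utilitarian welfare, a loss of order $\sqrt n$ appears both under envy-freeness~\cite{CKKK} and, in one-sided matching, under truthfulness~\cite{FFZ}. For egalitarian welfare, Aziz, Chen, Filos-Ratsikas, Mackenzie and Mattei~\cite{ACFMM} proved the same upper bound $O(n^{-1/5})$ for truthful and for envy-free mechanisms, using the same profile twice. Their lower bound was $\Omega(n^{-1})$, which they conjectured to be optimal for truthful mechanisms. They left both ratios open and also asked about non-additive valuations.

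In this paper, we show that the resemblance is an instance of a general law. We associate a number $\Gamma(W)$ with each welfare function $W$. It is defined by an optimization problem over $2n$ reals that mentions neither objects nor incentives, and it governs the loss from both constraints.

Our main tool is a mechanism that we call \emph{means-tested partial allocation (MPA)}. It splits the supply into several scaled copies of the set of objects and maximizes Nash welfare across them, with a penalty for using each copy. The penalties are such that a given copy is worth using only for agents whose utility is below a given threshold. Poor agents thus gain access to supply for which richer agents do not compete. Withholding a part of each agent's allocation, as in~\cite{CGG}, then makes the rule truthful.

\subsection{Our contributions}

A \emph{welfare function} is a monotone and positively homogeneous function of the normalized utilities. Truthful means truthful-in-expectation. As in~\cite{ACFMM}, the number of objects is unrestricted and objects may be left unallocated. Let $\TR(W)$ and $\EF(W)$ be the best ratios that truthful and envy-free mechanisms can guarantee for $W$. We prove the following, both for additive and for arbitrary monotone valuations. The hidden constants are absolute.

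\begin{itemize}
\item For \emph{every} welfare function: $\EF(W)=\Theta(\Gamma(W))$ (Theorems~\ref{thm:eflower} and~\ref{thm:efupper}).
\item For \emph{every} symmetric concave welfare function: $\TR(W)=O(\Gamma(W))$ (Theorem~\ref{thm:trupper}).
\item The truthful mechanism MPA guarantees $\Omega\big(\Gamma(W)\frac{\log\log n}{\log n}\big)$ for \emph{all} welfare functions at once (Theorem~\ref{thm:mpa}).
\item No single truthful or envy-free mechanism improves on this order for all welfare functions (Theorem~\ref{thm:tight}). The functions that show this are neither symmetric nor concave.
\end{itemize}

Thus, for symmetric concave welfare, truthfulness and envy-freeness have nearly the same worst-case price, and a designer loses little by not knowing the objective. For the $p$-mean with any fixed $p\in[-\infty,1]$ we remove the logarithmic gap. Both ratios are $\Theta(n^{-\alpha(p)})$, with constants that depend on $p$, where (Theorem~\ref{thm:means})
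\begin{equation}\label{eq:alpha}
\alpha(p)=\frac{p}{1+p}\ \ (0\le p\le1),\qquad
\alpha(p)=\frac{|p|}{1+3|p|}\ \ (p<0),\qquad \alpha(-\infty)=\frac13 .
\end{equation}
The endpoint $p=-\infty$ is the setting of~\cite{ACFMM}, so the conjecture made there fails for truthfulness in expectation.

The comparison between the two constraints cannot be made profile by profile. For every truthful mechanism there is an additive profile on which its egalitarian welfare is $O(n^{-1/3})$ times that of the best envy-free allocation (Theorem~\ref{thm:oeef}).

\subsection{Related work}

The closest earlier results are those of Aziz et al.~\cite{ACFMM}. Our hard profiles develop two devices from their construction: a congested object that absorbs most of an agent's value, and groups of competitors that limit her share of the other objects she likes.

MPA builds on the partial allocation mechanism of Cole, Gkatzelis and Goel~\cite{CGG}, which truthfully gives each agent a $1/e$ fraction of her utility in the Eisenberg--Gale solution~\cite{EG}. Turning VCG payments into withheld fractions is their idea, and Lemma~\ref{lem:truth} adapts their proofs. Abebe et al.~\cite{ACGH} used it for one-sided matching. What we add are the penalized copies of the supply and the inequality that they yield. Targeting the poor by making a benefit unattractive to everyone else is an old idea in public economics~\cite{NZ}.

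For utilitarian welfare, the price of fairness was analyzed in~\cite{BFT,CKKK}, and truthful mechanisms in~\cite{FFZ,GC,HSTZ}. Arunachaleswaran et al.~\cite{ABKR} bounded the price of envy-freeness of connected cake division for $p$-means with $0<p\le1$, and the exponent $p/(1+p)$ appears there. The case $p\ge0$ of~\eqref{eq:alpha} is close to these works and to~\cite{CGG}, and we include it to complete the curve. Celine et al.~\cite{CDK} studied egalitarian prices of fairness for deterministic allocations. Recent work on truthful mechanisms addresses maximin shares~\cite{BFM,MTW} and random valuations~\cite{HPZ}.

Envy-freeness is known to be related to incentives in large markets~\cite{AB} and in auctions~\cite{HY}. Our comparison involves no money and concerns exact truthfulness for every $n$. Goel and Meyerson~\cite{GM} studied the simultaneous approximation of all symmetric concave objectives in the absence of incentives.

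\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents, $n\ge2$, and a finite set $O$ of objects. Agent $i$ has a monotone valuation $v_i$ on subsets of $O$, with $v_i(\emptyset)=0$ and $v_i(O)=1$. We treat two domains together.

\begin{itemize}
\item In the \emph{additive} domain, an allocation $x$ is a nonnegative matrix with $\sum_i x_i(o)\le1$ for every $o\in O$. We put $v_k(x_i)=\sum_o v_k(o)x_i(o)$ and $\|x_i\|=\max_o x_i(o)$.
\item In the \emph{monotone} domain, an allocation $x$ is a lottery over $n$-tuples of disjoint sets. Here $x_i$ is the random set of agent $i$, $v_k(x_i)$ is its expected value to $k$, and $\|x_i\|$ is the probability that it is nonempty.
\end{itemize}
In both domains the allocations form a compact convex set, $v_k(x_i)$ is linear in $x$, $\|x_i\|$ is convex in $x$, and
\begin{equation}\label{eq:norm}
v_k(x_i)\le\|x_i\|\le1 .
\end{equation}
We call $x_i$ a \emph{bundle}. For $c\in[0,1]$, the bundle $c\,x_i$ is $x_i$ with probability $c$ and empty otherwise. We write $v(x)=(v_i(x_i))_{i\in N}$.

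An allocation is \emph{envy-free} if $v_i(x_i)\ge v_i(x_k)$ for all $i,k$. A mechanism $J$ maps profiles to allocations. It is envy-free if all its outputs are, and \emph{truthful} if $v_i(J_i(v))\ge v_i(J_i(v_i',v_{-i}))$ for all $v$, $i$ and $v_i'$.

A \emph{welfare function} is a nondecreasing map $W:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$, not identically zero, with $W(cy)=cW(y)$ for $c>0$. It is \emph{symmetric} if it is invariant under permuting coordinates. We define
\[
\OPT_W(v)=\sup_xW(v(x)),\qquad \guar_W(J)=\inf_{O,\,v}\frac{W(v(J(v)))}{\OPT_W(v)} .
\]
The suprema of $\guar_W(J)$ over truthful and over envy-free mechanisms are $\TR(W)$ and $\EF(W)$. We prove the lower bounds on these quantities in both domains. The upper bounds use only additive profiles, so they also hold in both.

The next definition is central. One should think of $u$ as the utilities that the agents get, and of $\lambda$ as utilities that they could have had.

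\begin{definition}
Let $u\in(0,1]^n$ and $\lambda\in[0,1]^n$. Put $t=\min_iu_i$ and $D(w)=|\{i:u_i<w\}|$. The pair $(u,\lambda)$ is \emph{admissible} if
\begin{description}
\item[(A1)] at least $1/(2t)$ agents have $u_i=t$, and
\item[(A2)] for every $w\in(0,1]$ and every $S\subseteq N$,
\[\sum_{i\in S}\frac{\lambda_i}{u_i}\le2D(w)+\frac{|S|}{w}.\]
\end{description}
We let $\Gamma(W)$ be the infimum of $W(u)/W(\lambda)$ over admissible pairs with $W(\lambda)>0$.
\end{definition}

Condition (A1), and (A2) at $w=1$, give
\begin{equation}\label{eq:basic}
t\ge\frac1{2n},\qquad\sum_{i\in N}\frac{\lambda_i}{u_i}\le3n .
\end{equation}
Up to constants, these are proportionality and the optimality condition for Nash welfare. The full condition (A2) is stronger: losses by a factor well above $1/w$ must be accounted for by agents whose utility is below $w$.

\section{Theoretical Results}

\subsection{A truthful mechanism}

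Fix \emph{thresholds} $w_1,\dots,w_L\in(0,1]$. A \emph{plan} $\xi=(b,x^1,\dots,x^L)$ consists of $L$ allocations and a vector $b\ge0$ with $\sum_ib_i\le1$. It defines an allocation $\bar x(\xi)$ and a penalty for each agent:
\[
\bar x_i(\xi)=\frac{b_i}{2}\,O+\frac1{2L}\sum_{\ell=1}^Lx_i^\ell,\qquad
\varphi_i(\xi)=\frac1{2L}\sum_{\ell=1}^L\frac{\|x_i^\ell\|}{w_\ell}.
\]
That is, agent $i$ receives all objects with probability $b_i/2$, and each $x^\ell$ is used with probability $1/(2L)$. The function $\varphi_i$ does not depend on the reports. For $S\subseteq N$, let
\[
\Phi_S(\xi)=\sum_{i\in S}\big(\ln v_i(\bar x_i(\xi))-\varphi_i(\xi)\big).
\]

\paragraph{Means-tested partial allocation.}
Choose a plan $\xi^*$ that maximizes $\Phi_N$. Give agent $i$ the bundle $\gamma_i\,\bar x_i(\xi^*)$, where
\[
\gamma_i=\exp\Big(\Phi_{N\setminus i}(\xi^*)-\varphi_i(\xi^*)-\max_\xi\Phi_{N\setminus i}(\xi)\Big).
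\]
Unless stated otherwise, $L$ is the least integer with $L^L\ge2n$, and $w_\ell=L^{-\ell}$. Thus $L=\Theta(\log n/\log\log n)$.

\medskip
The maxima exist by compactness, and they are finite because $b$ can be uniform. In the additive domain they are the values of $n+1$ convex programs of polynomial size. Throughout this subsection, $u_i=v_i(\bar x_i(\xi^*))\in(0,1]$. The next three lemmas hold for any thresholds.

\begin{lemma}\label{lem:first}
The plan $\xi^*$ maximizes $\Psi(\xi)=\sum_{i}\big(v_i(\bar x_i(\xi))/u_i-\varphi_i(\xi)\big)$. Consequently its component $b$ maximizes $\sum_ib_i/u_i$, and its component $x^\ell$ maximizes
\[
\Psi_\ell(x)=\sum_i\Big(\frac{v_i(x_i)}{u_i}-\frac{\|x_i\|}{w_\ell}\Big).
\]
\end{lemma}
\begin{proof}
The penalties are convex, so for every plan $\xi$, as $\epsilon\downarrow0$,
\[
\Phi_N((1-\epsilon)\xi^*+\epsilon\xi)\ge\Phi_N(\xi^*)+\epsilon\,(\Psi(\xi)-\Psi(\xi^*))+o(\epsilon).
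\]
Hence $\Psi(\xi)\le\Psi(\xi^*)$. Moreover $\Psi(\xi)=\frac12\sum_ib_i/u_i+\frac1{2L}\sum_\ell\Psi_\ell(x^\ell)$, and the components of a plan can be chosen independently. \qed
\end{proof}

\begin{lemma}\label{lem:truth}
We have $1/e\le\gamma_i\le1$ for all $i$, and MPA is truthful.
\end{lemma}
\begin{proof}
Clearly $\gamma_i\le1$. Let $\xi$ maximize $\Phi_{N\setminus i}$. We may assume that it gives nothing to $i$. Using $\ln a\le a-1$, Lemma~\ref{lem:first}, and $\Psi(\xi^*)=n-\sum_k\varphi_k(\xi^*)$, we get
\[
\Phi_{N\setminus i}(\xi)\le\sum_{k\ne i}\ln u_k-(n-1)+\Psi(\xi)\le\Phi_{N\setminus i}(\xi^*)-\varphi_i(\xi^*)+1 .
\]
So $\gamma_i\ge1/e$.

If some report of agent $i$ leads to the plan $\xi'$, her true utility is $\exp(\Phi_N(\xi')-\max\Phi_{N\setminus i})$, where $\Phi_N$ is evaluated with her true valuation. The subtracted term does not depend on her report, and the true report maximizes the first term. \qed
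\end{proof}

\begin{lemma}\label{lem:adm}
Let $z$ be any allocation and $\lambda=v(z)$. Then $(u,\lambda/L)$ satisfies (A1), and it satisfies (A2) at every $w$ such that $w_\ell\le w\le Lw_\ell$ for some $\ell$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:first}, $b$ sums to one and is supported on agents with $u_i=t$. Each of them has $b_i/2\le t$. This gives (A1).

Now consider the term of agent $i$ in $\Psi_\ell(x^\ell)$. If $u_i\ge w_\ell$, it is at most $0$ by~\eqref{eq:norm}. Otherwise it is at most $2L$, because $u_i\ge v_i(x_i^\ell)/(2L)$. We compare $x^\ell$ with the allocation that gives $z_i$ to each $i\in S$ and nothing to the others:
\[
\sum_{i\in S}\frac{\lambda_i}{u_i}-\frac{|S|}{w_\ell}\le\Psi_\ell(x^\ell)\le2L\,D(w_\ell).
\]
Divide by $L$, and use $D(w_\ell)\le D(w)$ and $Lw_\ell\ge w$. \qed
\end{proof}

\begin{theorem}\label{thm:mpa}
MPA is truthful, and for every welfare function $W$,
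\[
\guar_W(\MPA)\ge\frac{\Gamma(W)}{eL}=\Omega\Big(\Gamma(W)\frac{\log\log n}{\log n}\Big).
\]
\end{theorem}
\begin{proof}
Let $\lambda=v(z)$ for an allocation $z$. Lemma~\ref{lem:adm} covers all $w\in[1/(2n),1]$. For smaller $w$, (A2) holds because every ratio is at most $1/t\le2n$. So $(u,\lambda/L)$ is admissible, and $W(u)\ge\Gamma(W)W(\lambda)/L$. Now apply Lemma~\ref{lem:truth}. \qed
\end{proof}

For additive valuations, omitting the factors $\gamma_i$ gives a single envy-free mechanism with the same guarantee.

\begin{proposition}\label{prop:twin}
In the additive domain, $\bar x(\xi^*)$ is envy-free.
\end{proposition}
\begin{proof}
Maximizing $\Psi_\ell$ is a linear program. Let $\pi$ be optimal multipliers for its supply constraints, and put $c(y)=\pi\cdot y+\|y\|/w_\ell$. Then $x_i^\ell$ maximizes $v_i(y)/u_i-c(y)$ over all $y\ge0$, and by homogeneity the maximum is zero. Hence
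\[v_i(x_k^\ell)/u_i\le c(x_k^\ell)=v_k(x_k^\ell)/u_k\]
for all $i,k$. Also $b_k/u_i\le b_k/u_k$, since $b_k>0$ only if $u_k=t$. Adding these inequalities with the weights in $\bar x_k$ gives $v_i(\bar x_k(\xi^*))/u_i\le1$. \qed
\end{proof}

\subsection{Envy-free mechanisms}

An envy-free mechanism that is designed for a given $W$ can avoid the factor $L$.

\begin{theorem}\label{thm:eflower}
For every welfare function $W$, $\EF(W)\ge\Gamma(W)/2$.
\end{theorem}
\begin{proof}
Fix a profile and an allocation $z$, and let $\lambda=v(z)$. It suffices to find an envy-free allocation with utilities $u/2$ such that $(u,\lambda)$ is admissible.

Put $z_0=O$. Create slots $(j,r)$ for $0\le j\le n$ and $1\le r\le n+1$. Agent $i$ may take slot $(j,r)$ if $v_i(z_j)>0$, and this has weight $\ln(v_i(z_j)/r)$. Take a maximum-weight assignment of all agents to distinct slots. By duality for the assignment problem~\cite{SS}, there are prices $\pi_{jr}\ge0$, zero on empty slots, such that each agent's slot maximizes her weight minus the price. Define
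\[
c_j=\max_r\frac{e^{-\pi_{jr}}}{r}\in(0,1],\qquad u_i=\max_jc_j\,v_i(z_j).
\]
If $i$ holds slot $(j,r)$, then $c_j=e^{-\pi_{jr}}/r$ and $u_i=c_jv_i(z_j)$. Call $i$ a \emph{holder} of $j$, and let $n_j$ be the number of holders of $j$. If $n_j\ge1$, some holder has $r\ge n_j$. Also, some slot $(j,r)$ with $r\le n_j+1$ is empty. Therefore
\[
n_jc_j\le1\qquad\text{and}\qquad1/c_j\le n_j+1 .
\]

With probability $1/2$ use the bundle $z_0$, and otherwise use the bundles of $z$. Hand a bundle $z_j$ that is in use to at most one holder of $j$, each with probability $c_j$. A holder of $j$ then receives $(c_j/2)z_j$. This allocation is envy-free and has utilities $u/2$.

All agents have $u_i\ge c_0$, with equality for the holders of $0$. If $n_0\ge1$, then $t=c_0$ and $n_0\ge(n_0+1)/2\ge1/(2t)$. If $n_0=0$, then $c_0=1$ and all $u_i$ equal $1$. So (A1) holds.

For (A2), note that $\lambda_j/u_j\le1/c_j$ for $j\in N$. If $c_j\ge w$, this is at most $1/w$. If $c_j<w$, it is at most $n_j+1/w$, and all $n_j$ holders of $j$ are counted in $D(w)$. Summing over $j\in S$ completes the proof. \qed
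\end{proof}

\subsection{Upper bounds}

We now show that every admissible pair can be forced. Given $(u,\lambda)$, we build additive profiles in which utilities $\Omega(\lambda)$ are feasible, while envy-free and truthful mechanisms are held to $O(u)$. The agents of each utility level guard a pool of objects, in the sense that nobody can be offered much more of it than they are. We then place each agent's opportunity to obtain $\lambda_i$ inside one of the guarded pools. Condition (A2) says that there is enough room.

Fix an admissible pair, and put $t_h=2^ht$ for $h\ge0$. \emph{Level} $h$ consists of the agents with $t_h\le u_i<2t_h$. In a nonempty level, let $G_h$ be the half of its agents, rounded up, with the smallest ratios $\lambda_i/u_i$, and let $s_h=|G_h|$.

We make the members of $G_h$ alike. For $i\in G_h$, let $\rho_i$ be the largest ratio in $G_h$. For all other agents, let $\rho_i=\lambda_i/u_i$. An agent of level $h$ then has
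\begin{equation}\label{eq:rho}
\lambda_i/2\le t_h\rho_i\le1 .
\end{equation}
Call a nonempty level \emph{open} if $s_h\ge2^{-h/2}s_0$. Level $0$ is open, and $s_0t\ge1/4$ by (A1). For open $h$, put $g_h=\lceil s_ht_h\rceil$. Then
\begin{equation}\label{eq:open}
s_ht_h\ge2^{h/2}/4,\qquad g_h\le\min\{s_h,\,4s_ht_h\}.
\end{equation}

\begin{lemma}\label{lem:homes}
There are distributions $\nu_i$ on the open levels, identical within each $G_h$, with the following property. Let each agent independently draw a \emph{home} $H_i\sim\nu_i$, and put $d_i=\rho_i/(256\,s_{H_i})$. Then always $d_i\le1/g_{H_i}$. With probability at least $1/2$ the draw is \emph{good}, meaning that $\sum_{i:H_i=h}d_i\le1/2$ for every open $h$.
\end{lemma}
\begin{proof}
By (A2), applied to $S=\{i:\lambda_i/u_i>2/w\}$, the ratios above $2/w$ sum to at most $4D(w)$. In level $h$ we raised at most $s_h-1$ ratios. Each new value can be charged to a distinct agent of that level outside $G_h$, whose ratio is at least as large. Together with~\eqref{eq:basic}, this gives
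\begin{equation}\label{eq:tail}
\sum_{i:\rho_i>2/w}\rho_i\le8D(w)\quad(0<w\le1),\qquad\sum_i\rho_i\le6n .
\end{equation}

Allow agent $i$ to use the open level $h$ if $\rho_i\le2/t_h$. Her allowed levels form a nonempty initial segment of the open levels. For open $h$, let $\sigma_h$ be the sum of $s_j$ over open $j\le h$. The values $s_j$ of the non-open levels sum to less than $3s_0$. So at most $2(\sigma_h+3s_0)\le8\sigma_h$ agents lie below the next open level $h^+$, and $n\le8\sigma_h$ if there is no such level. By~\eqref{eq:tail}, with $w=t_{h^+}$ in the first case, the agents who may use no level above $h$ have total $\rho_i$ at most $64\sigma_h$.

This is Hall's condition for a fractional assignment. Hence there are distributions $\nu_i$ on the allowed levels with $\sum_i\nu_i(h)\rho_i\le64s_h$ for all open $h$. The members of a set $G_j$ have equal $\rho_i$, so we may replace their distributions by their average.

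If $H_i=h$, then $d_i\le1/(128s_ht_h)$. By~\eqref{eq:open}, this is at most $1/g_h$ and at most $2^{-h/2}/32$. The sum $\sum_{i:H_i=h}d_i$ has mean at most $1/4$, and hence variance at most $2^{-h/2}/128$. By Chebyshev's inequality, it exceeds $1/2$ with probability at most $2^{-h/2}/8$. These probabilities sum to less than $1/2$. \qed
\end{proof}

\paragraph{The profiles.}
There is a special object $o^*$. For each open $h$ there is a separate \emph{pool}, which is a finite set of objects with a probability measure $\mu$. For a bundle $y$ and a subset $T$ of a pool, write $y[T]=\sum_{o\in T}\mu(o)y(o)$.

Every agent has a \emph{home set} $B_i$ of measure $d_i$ in pool $H_i$. If $h$ is open, each $i\in G_h$ is a \emph{guard} and also has a set $A_i$ of measure $1/g_h$ in pool $h$. The valuation of an agent of level $h$ is given by
\begin{equation}\label{eq:val}
2v_i(y)=t_h\Big(s_h\,y[A_i]+\frac{s_{H_i}}{16}\,y[B_i]\Big)+\theta_i\,y(o^*).
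\end{equation}
The term with $A_i$ is present only for guards, and $\theta_i$ is chosen so that $v_i(O)=1$. At $y=O$, the terms with $A_i$ and $B_i$ contribute $t_hs_h/g_h\le1$ and $2^{-12}t_h\rho_i\le1/2$. So $\theta_i\in[1/2,2]$. By~\eqref{eq:rho},
\begin{equation}\label{eq:feas}
y[B_i]\ge d_i/2\quad\Longrightarrow\quad v_i(y)\ge2^{-15}\lambda_i .
\end{equation}
The next two theorems differ in how the sets are positioned.

\begin{theorem}\label{thm:efupper}
For every welfare function $W$, $\EF(W)\le2^{22}\,\Gamma(W)$.
\end{theorem}
\begin{proof}
Fix a good draw. Let pool $h$ be the interval $[0,1)$, divided into $g_h$ equal \emph{cells}. Each set $A_i$ is a cell. Spread the guards evenly, so that each cell has at least $\lfloor s_h/g_h\rfloor\ge s_h/(2g_h)$ guards. Let the home sets be disjoint intervals. Each of them meets at most two cells. The objects are the pieces between consecutive endpoints, and $\mu$ is length. By~\eqref{eq:feas}, $\OPT_W(v)\ge2^{-15}W(\lambda)$.

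Let $x$ be envy-free. Let $R$ be the maximum of $s_hx_i[A]$ over all agents $i$, pools $h$ and cells $A$ of pool $h$. Let $Z=\max_ix_i(o^*)/t$. For every agent, $s_{H_i}x_i[B_i]/16\le R/8$.

Take a cell $A$, in pool $h$, that attains $R$. One of its guards $k$ has $s_hx_k[A]\le2$. Since she is not envious, $t_hR\le2v_k(x_k)\le t_h(2+R/8)+2tZ$.

Next, the average of $s_0x_k[A_k]+2x_k(o^*)/t$ over $k\in G_0$ is at most $1+2/(s_0t)\le9$. Choose $k\in G_0$ for whom this quantity is at most $9$. Since she is not envious, $tZ/2\le2v_k(x_k)\le t(9+R/8)$. We have shown that
\begin{equation}\label{eq:RZ}
R\le2+R/8+2Z,\qquad Z\le18+R/4 .
\end{equation}
Hence $R\le102$ and $Z\le44$. An agent of level $h$ therefore has
\[v_i(x_i)\le\tfrac12\,t_h(9R/8+2Z)\le2^7u_i .\]
So $\EF(W)\le2^{22}W(u)/W(\lambda)$ for every admissible pair with $W(\lambda)>0$. \qed
\end{proof}

For truthful mechanisms we first symmetrize, as in~\cite{ACFMM,FFZ,GC}. Call a mechanism \emph{symmetric} if it commutes with all permutations of the agents and of the objects.

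\begin{lemma}\label{lem:sym}
Let $W$ be symmetric and concave, and let $\beta(v)$ be invariant under permuting agents and objects. If a truthful mechanism achieves welfare at least $\beta(v)$ on every profile, then so does a symmetric truthful mechanism.
\end{lemma}
\begin{proof}
Permute the agents and the objects uniformly at random, run the mechanism, and undo the permutations. This is an average of truthful mechanisms, each of which achieves $\beta(v)$. Concavity gives the claim. \qed
\end{proof}

\begin{theorem}\label{thm:trupper}
For every symmetric concave welfare function $W$, $\TR(W)\le2^{23}\,\Gamma(W)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sym}, it suffices to consider a symmetric truthful mechanism $J$. Let each pool be the cube $[0,1)^n$, with $\mu$ the volume. Let $T_i^h(\delta)$ be the part of pool $h$ whose $i$-th coordinate is less than $\delta$. Draw the homes at random, and put
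\[A_i=T_i^h(1/g_h)\ \text{ for a guard } i\in G_h,\qquad B_i=T_i^{H_i}(d_i).\]
To obtain finitely many objects, cut every coordinate at all the numbers $1/g_h$ and at all possible values of all $d_k$. The objects are the resulting boxes. They do not depend on the draw, and exchanging two coordinates permutes them.

On a good draw, the part of $B_i$ that lies in no other home set has measure at least $d_i/2$, because the coordinates are independent. So on a good draw, $\OPT_W(v)\ge2^{-15}W(\lambda)$ by~\eqref{eq:feas}.

Fix an agent $i$. Let $Y$ be the set of bundles that she can obtain by varying her report. It depends only on the homes of the others. Define
\[
R_h=\sup_{y\in Y}s_h\,y[T_i^h(1/g_h)],\qquad Z'=\sup_{y\in Y}\frac{y(o^*)}{t},
\]
and put $R=\max_h\E R_h$ and $Z=\E Z'$. We claim that~\eqref{eq:RZ} holds again.

Fix an open $h$. Replace $v_i$ by the valuation $\tilde v_i$ that $i$ would have as a member of $G_h$. That is, use~\eqref{eq:val} with coordinate $i$, the common value of $\rho$ in $G_h$, and a fresh home $H$ drawn from the common distribution of $G_h$. Let $\tilde y\in Y$ be the bundle that she now receives.

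For any $k\in G_h$, exchanging agents $i$ and $k$ together with coordinates $i$ and $k$ preserves the distribution of the new profile. Since $J$ is symmetric, all agents in $G_h\cup\{i\}$ receive the same expected measure of pool $h$, and the same expected share of $o^*$. Both amounts are therefore at most $1/s_h$. The new home set of $i$ lies in $T_i^H(1/g_H)$, and $\E R_H\le R$ because $H$ is independent of $Y$. Hence
\[
\E\,2\tilde v_i(\tilde y)\le t_h(1+R/16)+2\min\{tZ,\,1/s_h\}.
\]
On the other hand, truthfulness says that $\tilde y$ is a best bundle in $Y$ for $\tilde v_i$. So $2\tilde v_i(\tilde y)\ge\max\{t_hR_h,\ tZ'/2\}$.

For the level $h$ that attains $R$, these bounds give $R\le1+R/16+2Z$. For $h=0$, where $1/s_0\le4t$, they give $Z/2\le9+R/16$. This proves~\eqref{eq:RZ}.

Return to the original profile. The bundle of $i$ lies in $Y$, and $H_i$ is independent of $Y$. As before, we obtain $\E\,v_i(J_i(v))\le2^7u_i$. This holds for every $i$, and conditioning on a good draw at most doubles it. By Jensen's inequality,
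\[
2^{-15}\,W(\lambda)\,\guar_W(J)\le\E\big[\,W(v(J(v)))\mid\text{good}\,\big]\le2^8\,W(u).
\]
The admissible pair was arbitrary, so the theorem follows. \qed
\end{proof}

Theorems~\ref{thm:mpa}--\ref{thm:trupper} together give the comparison of the two constraints.

\begin{corollary}
For every symmetric concave welfare function $W$,
\[
\Omega\Big(\frac{\log\log n}{\log n}\Big)\cdot\EF(W)\ \le\ \guar_W(\MPA)\ \le\ \TR(W)\ \le\ O(1)\cdot\EF(W).
\]
\end{corollary}

\section{Applications and Limits}

\subsection{Generalized means}

For $p\le1$, let $W_p(y)=(\frac1n\sum_iy_i^p)^{1/p}$, with the usual limiting conventions. Thus $W_0$ is the geometric mean and $W_{-\infty}$ is the minimum. These welfare functions are symmetric and concave.

\begin{theorem}\label{thm:means}
For every fixed $p\in[-\infty,1]$, both $\TR(W_p)$ and $\EF(W_p)$ are $\Theta(n^{-\alpha(p)})$, where $\alpha$ is given by~\eqref{eq:alpha}.
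\end{theorem}
\begin{proof}
Put $r=n^{\alpha(p)}$. We first show that $W_p(u)=\Omega(W_p(\lambda)/r)$, using only (A1) and (A2) at $w\in\{1,1/r\}$. This gives $\Gamma(W_p)=\Omega(1/r)$. By Lemmas~\ref{lem:truth} and~\ref{lem:adm}, it also shows that MPA with the two thresholds $1$ and $1/r$ guarantees $\Omega(1/r)$. We may assume $W_p(\lambda)>0$.

\emph{Case $p=0$.} By~\eqref{eq:basic}, the geometric mean of the ratios $\lambda_i/u_i$ is at most $3$.

\emph{Case $0<p\le1$.} By~\eqref{eq:basic}, at most $3n/r$ agents have $\lambda_i>ru_i$, and $\sum_iu_i^p\ge n(2n)^{-p}$. Since $n^p=r^{1+p}$,
\[\sum_i\lambda_i^p\le r^p\sum_iu_i^p+\frac{3n}r\le7r^p\sum_iu_i^p .\]

For negative $p$, let $S=\{i:\lambda_i>2ru_i\}$ and $D=D(1/r)$. By (A2) and~\eqref{eq:basic},
\begin{equation}\label{eq:SD}
|S|\le\frac{2D}r,\qquad\sum_{i:u_i<1/r}\lambda_i\le\frac{3n}r .
\end{equation}

\emph{Case $p=-q$ with $0<q<\infty$.} Put $Q=\sum_i\lambda_i^{-q}$. The agents outside $S$ contribute at most $(2r)^qQ$ to $\sum_iu_i^{-q}$. If at least $|S|$ of them have $u_i=t$, then $S$ contributes no more than they do. Otherwise fewer than $2|S|$ agents have $u_i=t$, so $1/t<4|S|$ by (A1). By convexity and~\eqref{eq:SD}, $Q\ge D^{1+q}(r/(3n))^q$. Since $n^q=r^{1+3q}$,
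\[
\sum_{i\in S}u_i^{-q}\le4^q|S|^{1+q}\le4^q\Big(\frac2r\Big)^{1+q}\Big(\frac{3n}r\Big)^qQ=2(24r)^qQ .
\]
In both cases $\sum_iu_i^{-q}\le3(24r)^qQ$.

\emph{Case $p=-\infty$.} Put $a=\min_i\lambda_i$. If an agent outside $S$ has $u_i=t$, then $t\ge a/(2r)$. Otherwise (A1) and~\eqref{eq:SD} give $1/(2t)\le|S|\le6n/(r^2a)=6r/a$, so $t\ge a/(12r)$.

\smallskip
By Theorems~\ref{thm:eflower}--\ref{thm:trupper}, it remains to show that $\Gamma(W_p)=O(1/r)$ for $p\ne0$ and large $n$. Put $s=\lfloor n/r\rfloor\le n/2$.

For $p>0$, give $s$ agents the pair $(u_i,\lambda_i)=(1/r,1)$, and give the others $(1/n,0)$. Then (A1) holds. If $w\le1/n$, every ratio is at most $1/w$. If $w>1/n$, the ratios sum to at most $n\le2D(w)$. So the pair is admissible. We have $\sum_i\lambda_i^p=s$ and $\sum_iu_i^p\le sr^{-p}+n^{1-p}=O(sr^{-p})$, as required.

For $p<0$, give $s$ agents the pair $(1/s,\,r/s)$, and give the others $(1/r,\,1/r)$. Since $r\le s$, (A1) holds. If $w\le1/r$, every ratio is at most $1/w$. If $w>1/r$, the ratios sum to at most $2n=2D(w)$. For $p=-q$ we have $\sum_iu_i^{-q}\ge s^{1+q}$ and
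\[\sum_i\lambda_i^{-q}\le s^{1+q}r^{-q}+nr^q=O(s^{1+q}r^{-q}).\]
For $p=-\infty$, the minima of $u$ and $\lambda$ are $\Theta(n^{-2/3})$ and $\Theta(n^{-1/3})$. \qed
\end{proof}

\subsection{The cost of serving all welfare functions at once}

The factor $L$ in Theorem~\ref{thm:mpa} comes from dividing the supply among many thresholds. Any single mechanism must make a similar division.

\begin{theorem}\label{thm:tight}
For all large $n$ and every mechanism $J$ that is truthful or envy-free, there is a welfare function $W$, not necessarily symmetric or concave, with
\[\guar_W(J)=O\Big(\Gamma(W)\frac{\log\log n}{\log n}\Big).\]
\end{theorem}
\begin{proof}
Let $K$ be the largest power of two with $K^{60K}\le n$, so $K=\Theta(\log n/\log\log n)$. Let $M$ be the power of two in $(n/8,n/4]$. Put
\[\tau_j=2^{-K}K^{-3j},\qquad m_j=2^{-j}M\qquad(0\le j\le K).\]
The numbers $m_j\tau_j$ are decreasing powers of two, and all are at least $n^{9/10}$.

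\emph{The profile.} The agents form a set $F$ of size $f=\lceil n^{3/4}\rceil$, classes $C_1,\dots,C_K$ with $|C_j|=m_j$, and a class $C_0$ with the remaining agents. The objects are $o^*$, a set of $M\tau_0$ \emph{guarded objects}, and a pool of $m_1\tau_1$ further objects.

The agents in $F$ value only $o^*$. Each class is spread evenly over the guarded objects. Each guarded object thus has between $1/\tau_0$ and $8/\tau_0$ agents of $C_0$, who value only this object. It also has $2^{-j}/\tau_0$ agents of $C_j$ for each $j\ge1$. For each $j\ge1$, partition the pool into $m_j\tau_j$ equal blocks, and attach $1/\tau_j$ agents of $C_j$ to each block. Such an agent values her guarded object at $\tau_j/(K\tau_0)\le1/2$, and spreads her remaining value evenly over her block.

\emph{The welfare function.} Suppose first that $J$ is envy-free, or that it is truthful and commutes with permutations of the agents. Then an agent of $C_j$, $j\ge1$, gets at most $\tau_0$ of her guarded object. In the first case, some agent of $C_0$ would otherwise envy her. In the second case, she would get at most $\tau_0$ if she valued only that object, and she must not gain by misreporting from that valuation.

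Some class $C_\ell$, $\ell\ge1$, receives at most a $1/K$ fraction of the pool. From each of its blocks, select the attached agent of $C_\ell$ who gets least of that block. The selected agents form a set $S$ of size $m_\ell\tau_\ell$, with average utility at most $2\tau_\ell/K$. Also select $i_0\in F$ with utility at most $1/f$.

Put $\kappa_{i_0}=1$, $\kappa_i=1/2$ for $i\in S$, and $\kappa_i=2^j\tau_j/(16K^2)$ for all other $i\in C_j$, $0\le j\le K$. These numbers lie in $[n^{-1/10},1]$. They are attained simultaneously by giving $o^*$ to $i_0$, the blocks to $S$, half of every guarded object to $C_0$, and a $1/(2K)$ fraction of it to each other class. Define
\[
W(y)=\max\Big\{\frac fK\,\min_{i\notin F\setminus\{i_0\}}\frac{y_i}{\kappa_i},\ \ \frac1{\tau_\ell|S|}\sum_{i\in S}y_i\Big\}.
\]
On our profile, $\OPT_W\ge f/K$. The function $W$ is at most the linear function
\[\frac fK\,y_{i_0}+\frac1{\tau_\ell|S|}\sum_{i\in S}y_i,\]
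whose value under $J$ is at most $3/K$. Hence $\guar_W(J)\le3/f$.

For an arbitrary truthful $J$, apply this argument to the average of its copies under permutations of the agents. By linearity, one of the copies satisfies the bound $3/K$. We then permute the arguments of $W$ accordingly, which does not change $\Gamma(W)$.

\emph{The bound $\Gamma(W)=\Omega(K/f)$.} Let $(u,\lambda)$ be admissible with $W(\lambda)>0$. Suppose that $W(\lambda)$ equals the second term of the maximum. By the Cauchy--Schwarz inequality and~\eqref{eq:basic},
\[\Big(\sum_{i\in S}\lambda_i\Big)^2\le\Big(\sum_{i\in S}\sqrt{\lambda_i}\Big)^2\le3n\sum_{i\in S}u_i,\qquad |S|\le2n\sum_{i\in S}u_i .\]
Multiplying these gives $W(u)/W(\lambda)\ge\sqrt{|S|/6}\,/n\ge K/f$ for large $n$.

Otherwise $W(\lambda)=af/K$, where $0<a\le1$ and $\lambda_i\ge a\kappa_i$ whenever $\kappa_i$ is defined. We must show that $W(u)=\Omega(a)$.

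Let $a\le1/K$. By~\eqref{eq:basic}, at most $3n^{11/10}t/a$ agents outside $F$ have $u_i=t$. So (A1) gives $1/(2t)\le f+3n^{11/10}t/a$. Hence $t\ge1/(4f)$ or $t^2\ge a/(12n^{11/10})$. For large $n$, either inequality implies $t\ge aK/(4f)$, and so $W(u)\ge a/4$.

Let $a>1/K$. Since $2^j\tau_j$ decreases in $j$, every agent in $C_0,\dots,C_{\ell-1}$ has $\lambda_i\ge2^{\ell-1}\tau_{\ell-1}/(16K^3)=2^\ell\tau_\ell/32$. By~\eqref{eq:basic}, at most $96n/2^\ell=O(m_\ell)$ of them have $u_i<\tau_\ell$. There are at most $3m_\ell$ other agents. Thus $D(\tau_\ell)=O(m_\ell)=O(|S|/\tau_\ell)$, and (A2) yields $\sum_{i\in S}a/u_i=O(|S|/\tau_\ell)$. The harmonic mean of $u$ on $S$ is therefore $\Omega(a\tau_\ell)$. So is the arithmetic mean, and $W(u)=\Omega(a)$. \qed
\end{proof}

\subsection{Comparison on a single profile}

Aziz et al.~\cite{ACFMM} introduced the mechanism OEEF, which maximizes the minimum utility over envy-free allocations. Its worst-case ratio has the same order as that of the best truthful mechanism. On individual profiles, however, it can be far better.

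\begin{theorem}\label{thm:oeef}
For every truthful mechanism there is an additive profile on which its minimum utility is $O(n^{-1/3})$ times that of OEEF.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sym}, we may assume that the mechanism is symmetric. Let $k=\lfloor n^{1/3}\rfloor\ge3$. The objects are $o^*$ and the pool $\{1,\dots,k^2\}^n$. Let $T_i$ be the set of pool objects whose $i$-th coordinate is $1$. Each agent in a group $P$ of size $k^2$ spreads value $1/k$ evenly over $T_i$ and puts the rest on $o^*$. Each other agent spreads all her value evenly over $T_i$.

If $i\in P$ had a valuation of the second kind, symmetry would give her at most a fraction $1/(n-k^2)\le2/k^3$ of the pool. This is at most a fraction $2/k$ of $T_i$. By truthfulness, she gets no more of $T_i$ in the actual profile. Some $i\in P$ also gets at most $1/k^2$ of $o^*$, and her utility is at most $3/k^2$.

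Now give half of each pool object to each of the groups $P$ and $N\setminus P$. Each half is shared equally by those members $i$ of the group for whom the object lies in $T_i$, if there are any. There is no envy within a group. By Jensen's inequality, a member of a group of size $g$ gets at least a fraction $1/(2+2g/k^2)$ of $T_i$. This bound is $1/4$ in $P$ and $k^2/(2n)$ outside $P$, and both are at least $1/(2k^2)$. By independence of the coordinates, a bundle from the other group contains at most a fraction $1/(2k^2)$ of $T_i$. So the allocation is envy-free, and its minimum utility is $\Omega(1/k)$. \qed
\end{proof}

\section{Conclusion}

Two conditions on a pair of vectors determine the price of envy-freeness, up to a constant, for every monotone homogeneous welfare function. If the function is also symmetric and concave, they determine the price of truthfulness up to $O(\log n/\log\log n)$, and one mechanism attains all these bounds. They are the same for additive and for arbitrary monotone valuations, although in the latter domain the programs that define MPA have exponential size.

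Several questions remain. Theorem~\ref{thm:tight} concerns one mechanism that serves many objectives. It leaves open whether $\TR(W)=\Theta(\EF(W))$ for each symmetric concave $W$, as we proved for the generalized means. Our upper bound for truthful mechanisms uses exponentially many objects, and we have not determined how the ratios depend on their number. Finally, for additive valuations, Lemma~\ref{lem:truth} and Proposition~\ref{prop:twin} show that MPA is envy-free up to a factor $e$. Can its guarantee be matched by a mechanism that is both truthful and exactly envy-free?

\end{document}
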